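\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}\the\relax
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\LP}{\mathrm{LP}}

\title{Fixed Representation Targets: Core-Stable Rankings and the Approximation Threshold for $\ell_p$ Waiting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study approval-based rankings in which every voter has a fixed target, the number of approved candidates she needs, and waits until the ranking supplies them. Minimizing the total waiting time is the generalized min-sum set cover problem. For the $\ell_p$ norm of the waiting times, every factor below $\gamma_p=(p+1)^{1+1/p}$ is known to be NP-hard, even when all targets are one.

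We first run Ai's gap-normalized offers with growing budgets. This gives, without linear programming, a single ranking that is a $(1+1/p)\gamma_p$-approximation for all $p\ge1$ at once. Each of its prefixes is exactly core-stable with respect to the fixed targets, at the Droop quota when costs are unit. We then show that $\gamma_p$ is the true threshold for arbitrary targets: for unit costs and every fixed rational $p\ge1$ and $\varepsilon>0$, there is a deterministic polynomial-time $(\gamma_p+\varepsilon)$-approximation. The case $p=1$ was already known. This second ranking depends on $p$ and carries no stability guarantee.
\end{abstract}

\section{Introduction}

In an approval-based election, voters report the candidates they approve and a rule selects a committee. Often the committee size is unknown when the decision is made, as with a party list or a page of search results. The rule must then produce a ranking, and every prefix of it must serve as a committee \cite{SLBPE}. This requirement is called \emph{committee monotonicity}.

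For a known size, strong proportionality is now well understood. Ai \cite{Ai} and Frank and Peters \cite{FP} compute committees with \emph{Full Justified Representation} (FJR) \cite{PPS} in polynomial time. Ai also treats the Droop version of Casey and Elkind \cite{CE}. Becker, Greger and Peters \cite{BGP} compute committees in the core. These results do not give nested committees, and it is open whether every profile has a ranking whose prefixes all satisfy Extended Justified Representation (EJR) \cite{EPAR}.

Each level of FJR treats a voter as satisfied once she has a prescribed number of approved winners. We take this as the model and give every voter her own fixed \emph{target}. A ranking can then be judged in two ways. It should be \emph{stable}: at no size should a group of unsatisfied voters be able to meet all its targets with its own share of the seats. It should also be \emph{efficient}: voters should not wait long.

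When all targets are one, the greedy coverage rule does both. Its prefixes satisfy justified representation. It also approximates the $\ell_p$ norm of the waiting times within
\[
\gamma_p:=(p+1)^{1+1/p}
\]
for every $p\ge1$, and every smaller constant is NP-hard \cite[Theorem 4]{BBFT}. Larger targets create complementarities, because a candidate may be essential while satisfying nobody. This paper determines how much of the picture survives.

\subsection{Results and Technical Overview}

All results concern approval ballots and targets that do not depend on the committee size.

\begin{enumerate}
\item \textbf{Exact stability at every size} (Theorem~\ref{thm:core}). A combinatorial \emph{ascending-budget rule} returns a ranking whose prefixes are all in the target core. This holds for arbitrary candidate costs, and at the Droop quota for unit costs. In particular, any one level of Droop-FJR is compatible with committee monotonicity.
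\item \textbf{All $\ell_p$ norms at once} (Theorem~\ref{thm:all}). The same ranking is a $(1+1/p)\gamma_p$-approximation for every $p\ge1$, again for arbitrary costs. This exceeds the hardness threshold by $\gamma_p/p$, which is at most $4$ and tends to $1$.
\item \textbf{The threshold for each norm} (Theorem~\ref{thm:tight}). For unit costs and every fixed rational $p\ge1$ and $\varepsilon>0$, a deterministic polynomial-time algorithm achieves $\gamma_p+\varepsilon$. So arbitrary targets have the same approximation threshold as targets equal to one.
\end{enumerate}

We do not settle whether EJR, at all levels together, is compatible with committee monotonicity. We also do not claim that the ranking in the third result is stable.

In Ai's algorithm, a voter offers her balance divided by her representation gap. The proof needs these offers never to fall, which holds when targets are lowered. It also holds when budgets are raised, and that direction produces nested committees. The resulting prices bound what \emph{every} candidate set can do for the voters who are still waiting. This gives stability directly, and it gives efficiency through Hardy's inequality.

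The loss of $1+1/p$ in that analysis comes from payments by voters who are not yet satisfied. To remove it, we round a linear program and normalize gaps in expectation. A voter's potential is her expected gap divided by her target, maximized over the sets of candidates that might be granted to her for free, and kept above a small reserve. The rounding commits to a candidate as soon as its conditional selection rate passes an adaptive threshold. Our main technical lemma shows that this keeps the potentials falling fast enough.

\subsection{Related work}

\paragraph{Budgets and prices.} Gap-normalized offers, the historical-payment invariant and the mixed-cost argument are due to Ai \cite{Ai}. Lemma~\ref{lem:cert} adapts them. Continuously growing budgets come from Phragm\'en's rule \cite{BFJL}. Our first rule can also be read as dual ascent on the knapsack-cover inequalities \cite{CFLP}, in the spirit of Carnes and Shmoys \cite{CS}.

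\paragraph{Waiting times.} For $p=1$ and unit targets, the threshold $4$ is due to Feige, Lov\'asz and Tetali \cite{FLT}. Golovin et al.\ \cite{GGKT} proved an $O(p)$ bound for unit targets, and Bansal et al.\ \cite{BBFT} found the exact constant $\gamma_p$. Azar, Gamzu and Yin \cite{AGY} introduced general targets and gave a combinatorial logarithmic approximation for $p=1$. Constant factors followed: $485$ \cite{BGK}, $28$ \cite{SW}, $12.4$ \cite{ISZ}, $4.642$ \cite{BBFT} and $4.509$ \cite{BZ}. All of these constants come from linear programs. Our second algorithm uses the relaxation of \cite{BGK} and independent random thresholds as in \cite{SW,BBFT}. Its growth step is an adaptive form of the kernel of \cite{BBFT}.

\subsection{Concurrent Work}

A recent preprint \cite{Tight} obtains the factor $4$ for $p=1$ by kernel rounding. Theorem~\ref{thm:tight} therefore claims nothing new at $p=1$. We know of no earlier tight bound for general targets and $1<p<\infty$.

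\section{Preliminaries}

\begin{definition}[Election with targets]
There are $n$ voters and a set $C$ of $m$ candidates with positive rational costs. Voter $i$ has an approval set $A_i\subseteq C$ and an integer target $1\le h_i\le|A_i|$. A set $T\subseteq C$ \emph{satisfies} $i$ if $|A_i\cap T|\ge h_i$.
\end{definition}

\begin{definition}[Target core]
An \emph{objection} to $W\subseteq C$ is a pair $(S,T)$ in which $S$ is a nonempty set of voters, each satisfied by $T$ and none by $W$. A set $W$ of cost at most $K$ is in the \emph{target core} for budget $K$ if no objection has $|S|\ge n\cost(T)/K$. For unit costs, a committee of size $k$ is in the \emph{Droop target core} if no objection has $|S|>n|T|/(k+1)$.
\end{definition}

\begin{definition}[Waiting time]
Given a ranking of $C$, the \emph{waiting time} $t_i$ is the cost of the shortest prefix that satisfies $i$. The ranking is an \emph{$\alpha$-approximation for $\ell_p$} if $\|t\|_p\le\alpha\|t^*\|_p$ for the waiting times $t^*$ of every ranking.
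\end{definition}

A bar denotes an average over the voters, and $a_+=\max\{a,0\}$. We use three classical facts about a sum $X$ of independent Bernoulli variables with mean $\nu$.
\begin{itemize}
\item[(F1)] The mass function of $X$ is log-concave.
\item[(F2)] $\E f(X)\le\E f(\Poi(\nu))$ for convex $f$ \cite{Hoe}.
\item[(F3)] $\Pr[X<g]\le1/2$ for every integer $g\le\nu$. This is \cite{JS} for $\nu=g$, and follows by monotonicity otherwise.
\end{itemize}
We also use Hardy's inequality: $\int_0^\infty f(b)^2b^{-2}\,db\le4\int_0^\infty f'(b)^2\,db$ for absolutely continuous $f$ with $f(0)=0$.

\section{Construction of the Algorithms}

\subsection{The ascending-budget rule}

The state consists of a common budget $b$, the purchased set $P$, and each voter's spending $\sigma_i$. A voter is \emph{active} if $P$ does not satisfy her. Her gap and her offer are then
\[
g_i=h_i-|A_i\cap P|,\qquad \alpha_i=\frac{b-\sigma_i}{g_i}.
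\]
The \emph{bid} for $c\notin P$ is the sum of the offers of its active approvers.

\begin{algorithm}[H]
\caption{Ascending-budget rule}\label{alg:asc}
\begin{algorithmic}[1]
\State $b\gets0$, $P\gets\varnothing$, and $\sigma_i\gets0$ for all $i$
\While{some voter is active}
\State raise $b$, possibly by zero, until the bid for some $c\notin P$ equals $\cost(c)$
\State charge every active approver of $c$ her offer
\State add $c$ to $P$ and append it to the ranking
\EndWhile
\State append the remaining candidates
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed candidate order.

\paragraph{Running example.} Take unit costs, $A_1=\{c_1,c_2\}$, $A_2=\{c_1,c_3\}$, $A_3=\{c_1,c_2,c_3\}$, $A_4=\{c_4\}$, and targets $(2,2,2,1)$. At $b=2/3$ the first three voters pay $1/3$ each for $c_1$, although it satisfies nobody. Their offers are now $b-1/3$. Voters $1$ and $3$ buy $c_2$ at $b=5/6$. Voter $4$ buys $c_4$ at $b=1$, and voter $2$ buys $c_3$ at $b=4/3$. The waiting times are $(2,4,2,3)$.

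\subsection{Rounding for a given norm}

Assume unit costs, and fix rationals $p\ge1$ and $0<\varepsilon\le1$. The relaxation has variables $x_c(s),y_i(s)\in[0,1]$ for $s=0,\dots,m$. They are nondecreasing in $s$ and equal to $1$ at $s=m$. They indicate whether the first $s$ positions contain $c$ and satisfy $i$. The constraints are $\sum_cx_c(s)=s$ and
\begin{equation}\label{eq:kc}
\sum_{c\in A_i\setminus E}x_c(s)\ge(h_i-|E|)\,y_i(s)\qquad\text{for all }E\subseteq A_i\text{ with }|E|<h_i.
\end{equation}
Put $R(s)=1-\bar y(\lfloor s\rfloor)$ for real $0\le s\le m$, and $R(s)=0$ beyond. We minimize
\[
\LP=\int_0^\infty R(s)\,d(s^p).
\]
Every ranking gives a solution of value $\overline{t^p}$. Also $\LP\ge1$, because $R(0)=1$.

The rounding raises a vector $z\in[0,1]^C$. Let $Q$ contain each $c$ independently with probability $z_c$. Let $G_i$ be the probability that $Q$ does not satisfy $i$. Set
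\[
\omega=\varepsilon m^{-\lceil p\rceil},\qquad \zeta=\frac{\omega}{6(p+1)},\qquad \eta=\frac{\zeta}{2m+4}.
\]

\begin{algorithm}[H]
\caption{Rounding a feasible solution $(x,y)$}\label{alg:round}
\begin{algorithmic}[1]
\State $z\gets0$ and $B\gets1$
\While{$\bar G>\omega$}
\State $s\gets$ the least integer with $R(s)\le B/(p+1)-\zeta$
\State $\Theta\gets(\bar G+(p-1)B)/(p+1)$
\If{some $c$ with $z_c<1$ has $(1-z_c)\Theta\le x_c(s)B$}
\State $z_c\gets1$ for one such $c$ \Comment{completion}
\Else
\State $z_c\gets z_c+\eta x_c(s)$ for all $c$ with $z_c<1$, and $B\gets B-\eta\Theta$ \Comment{growth}
\EndIf
\EndWhile
\State raise all remaining coordinates to $1$
\end{algorithmic}
\end{algorithm}

Carry out these increments one coordinate at a time and at unit speed. This traces a path $z(\tau)$, parameterized by $\tau=\sum_cz_c\in[0,m]$. Draw independent uniform thresholds $U_c\in[0,1]$. The output ranks the candidates by the time at which $z_c$ passes $U_c$.

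\section{Complexity}\label{sec:complexity}

Algorithm~\ref{alg:asc} makes at most $m$ purchases. Bids are affine in $b$, so each purchase is found with $O(mn)$ rational operations. Let $L=\operatorname{lcm}(1,\dots,m)$, and scale the costs to integers. Each purchase multiplies a common denominator of the state by an integer at most $nL^2$. Hence all numbers have polynomial length.

The relaxation is solvable in polynomial time. To separate \eqref{eq:kc}, it suffices to try, for each size of $E$, the largest coordinates of $x(s)$. For nonintegral $p$, we round objective coefficients within a factor $1+\varepsilon$.

Lemma~\ref{lem:inv} shows that Algorithm~\ref{alg:round} is well defined and keeps $B\ge0$. So there are at most $m$ completions and $(p+1)/(\eta\omega)$ growth steps. Each $G_i$ is computed by dynamic programming, and the numbers again have polynomial length.

The random thresholds can be removed. We have $t_i=j$ exactly when some $c\in A_i$ is preceded by $j-1$ candidates, of which $h_i-1$ lie in $A_i$. Given the increment that contains $U_c$, a dynamic program computes the probability of this event. It still does so after some thresholds have been assigned to increments. The method of conditional expectations therefore finds a ranking with $\overline{t^p}\le(1+\varepsilon)\E\,\overline{t^p}$ in polynomial time.

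\section{Proofs of the guarantees}

\paragraph{Proof map.} One accounting lemma gives both guarantees of Algorithm~\ref{alg:asc}. For Algorithm~\ref{alg:round}, we define a potential for each voter and bound its rate of decrease. We deduce that $B$ always dominates the average potential. A summation by parts then bounds the cost.

\subsection{Common accounting lemma}

Let $b_i$ be the budget at which voter $i$ becomes satisfied in Algorithm~\ref{alg:asc}. Let $P(b)$ consist of all purchases made at budgets at most $b$.

\begin{lemma}\label{lem:cert}
For every $b\ge0$, we have $\cost(P(b))\le\sum_i\min\{b,b_i\}$. Moreover, every objection $(S,T)$ to $P(b)$ satisfies $b|S|<\cost(T)$.
\end{lemma}

\begin{proof}
No offer exceeds the voter's balance, so voter $i$ has spent at most $\min\{b,b_i\}$. Each purchase is paid for exactly. This gives the first claim.

A voter who pays $\alpha_i$ and stays active has the new offer $(g_i\alpha_i-\alpha_i)/(g_i-1)=\alpha_i$. So purchases never raise a bid, and an active voter's offer never falls. Once all purchases at budget $b$ are made, every remaining bid is therefore strictly below the candidate's cost. Also, each past payment of an active voter is at most her current offer.

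Let $i\in S$. Price each $c\in A_i\cap T$ at her past payment if $c\in P(b)$, and at $\alpha_i$ otherwise. Suppose that $j$ of her approved purchases lie outside $T$. Then $T$ contains at least $g_i+j$ approved candidates that are not purchased. Her total price is at least
\[
(\sigma_i-j\alpha_i)+(g_i+j)\alpha_i=b.
\]
Now sum by candidates. A purchased candidate collects at most its cost, and any other collects strictly less. Since $T\not\subseteq P(b)$, we get $b|S|<\cost(T)$.
\end{proof}

\subsection{Stability guarantee}

\begin{theorem}\label{thm:core}
Consider the ranking of Algorithm~\ref{alg:asc}. For every budget $K>0$, its longest prefix of cost at most $K$ is in the target core. For unit costs and every $k\le m$, its first $k$ candidates are in the Droop target core.
\end{theorem}

\begin{proof}
Let $(S,T)$ be an objection that violates the claim, and put $b=\cost(T)/|S|$. In the first case, $\cost(P(b))\le nb\le K$. In the second case, $|P(b)|\le nb<k+1$. Either way the prefix contains $P(b)$. So $(S,T)$ is an objection to $P(b)$ with $b|S|=\cost(T)$, contradicting Lemma~\ref{lem:cert}.
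\end{proof}

\begin{corollary}
For every approval profile and any one level $\ell\ge1$, some ranking satisfies all Droop-FJR demands of level $\ell$ at every committee size. It can be computed in polynomial time.
\end{corollary}

\begin{proof}
Delete the voters with $|A_i|<\ell$. They belong to no such demand, and deleting them only lowers the quota. Give the others target $\ell$. A violated demand of level $\ell$ is then an objection excluded by Theorem~\ref{thm:core}.
\end{proof}

\subsection{Guarantee for all $\ell_p$ norms}

\begin{theorem}\label{thm:all}
For arbitrary costs, the ranking of Algorithm~\ref{alg:asc} is a $(1+1/p)\gamma_p$-approximation for $\ell_p$, simultaneously for all real $p\ge1$.
\end{theorem}

\begin{proof}
Let $w(b)=|\{i:b_i>b\}|$ and $a(b)=\int_0^bw=\sum_i\min\{b,b_i\}$. By Lemma~\ref{lem:cert}, $t_i\le a(b_i)$. Hence
\[
\|t\|_p^p\le I:=\int_0^\infty w\,d(a^p)=p\int_0^\infty a^{p-1}w^2\,db.
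\]
Take any ranking, with waiting times $t^*$, and put $w^*(s)=|\{i:t_i^*>s\}|$. Apply Lemma~\ref{lem:cert} to its longest prefix of cost at most $s$. This gives $w(b)\le w^*(s)+s/b$. Choose $s=\beta a(b)$ with $\beta=p/(p+1)^2$, and integrate:
\[
I\le\beta^{-p}\|t^*\|_p^p+\beta\int_0^\infty\frac ab\,d(a^p).
\]
The function $a$ is linear near $0$ and eventually constant, so integration by parts has no boundary terms. Hardy's inequality for $f=a^{(p+1)/2}$ then gives
\[
\int_0^\infty\frac ab\,d(a^p)=\frac p{p+1}\int_0^\infty\frac{a^{p+1}}{b^2}\,db\le p(p+1)\int_0^\infty a^{p-1}w^2\,db=(p+1)I.
\]
Thus $I\le(p+1)\beta^{-p}\|t^*\|_p^p$. Finally, $(p+1)^{1/p}/\beta=(1+1/p)\gamma_p$.
\end{proof}

\subsection{Probabilistic lemmas}

Let $X$ be a sum of independent Bernoulli variables with parameters $z_c$, mean $\nu$ and mass function $\pi$. Write $\pi^{-c}$ for the mass function with summand $c$ removed.

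\begin{lemma}\label{lem:ber}
Let $g\ge1$ be an integer.
\begin{enumerate}
\item[(a)] For integers $1\le j\le\nu$, we have $j\pi(j)\ge\nu\pi(j-1)$, and $\pi^{-c}(j-1)\ge\pi(j-1)$ for all $c$.
\item[(b)] If $\nu\ge g+1$, then $\E(g-X)_+\le\frac g3\Pr[X\le g]$.
\item[(c)] If $\nu\ge g$ and $\E(g-X)_+\le\frac g3\Pr[X<g]$, then $g\pi(g-1)\ge(4-\sqrt3)\Pr[X<g]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use induction on $j$. The sum without $c$ has mean at least $j-1$, so $\pi^{-c}(j-2)\le\pi^{-c}(j-1)$; for $j=1$ this is trivial. The value $\pi(j-1)$ is a convex combination of these two, which gives the second claim. The first follows from $j\pi(j)=\sum_cz_c\pi^{-c}(j-1)$.

(b) Multiply $j\pi(j)\ge(g+1)\pi(j-1)$ by $g+1-j$ and sum over $1\le j\le g$. Put $D=g-X$, and restrict expectations to $X\le g$. The sum reads $\E[(g-D)(D+1)]\ge(g+1)\E D$. Hence $g\Pr[X\le g]\ge\E[D^2+2D]\ge3\E D$.

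(c) Assume $\Pr[X<g]>0$. Let $a_j=\Pr[X=g-j\mid X<g]$ for $1\le j\le g$. By (a), $a_j\le a_1P_j$, where $P_j=\prod_{i<j}(1-i/g)$. We need $ga_1\ge4-\sqrt3$, and $4-\sqrt3<2.27$. The quantity
\[
\frac1g\sum_jP_j=\int_0^\infty\bigl((1+v)e^{-v}\bigr)^g\frac{dv}{1+v}
\]
decreases in $g$, and $\sum_jP_j<3.02$ for $g=7$. So $ga_1>2.31$ for $g\ge7$.

The hypothesis says $\sum_jja_j\le g/3$, so $g\ge3$. For every integer $d$, it also gives
\[
d-g/3\le\sum_j(d-j)a_j\le a_1\sum_{j<d}(d-j)P_j.
\]
Take $(g,d)=(3,2),(4,3),(5,4),(6,4)$. The resulting lower bounds on $ga_1$ are $3$, $80/33$, $875/381$ and $108/47$. All exceed $2.29$.
\end{proof}

Define a decreasing function $\rho$ by
\[
\rho(0)=1,\qquad\rho'=-(1-\sqrt\rho+\rho),
\]
and put $\Delta(Z)=\rho(Z)-(1-Z)$.

\begin{lemma}\label{lem:rho}
We have $\rho(1)\ge1/6$. For $0\le Z\le1$, we have $\Delta\ge Z^2/6$ and
\[
\E\bigl(g-\Poi(gZ+\Delta/\rho)\bigr)_+\le g\rho\qquad\text{for every integer }g\ge1.
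\]
\end{lemma}

\begin{proof}
Write $r=\sqrt\rho$. The function $\rho$ reaches $1/6$ at
\[
Z=\int_{1/\sqrt6}^1\frac{2r\,dr}{1-r+r^2}=\Bigl[\ln(1-r+r^2)+\tfrac2{\sqrt3}\arctan\tfrac{2r-1}{\sqrt3}\Bigr]_{1/\sqrt6}^1>1.002.
\]
Put $u=-\ln\rho-Z$. Both $\Delta$ and $u$ vanish at $0$ together with their first derivatives, and
\[
\Delta''=\frac{(2r-1)(1-r+r^2)}{2r},\qquad u''=\frac{(2-r)(1-r+r^2)}{2r^4}.
\]
The first expression increases in $r$ and the second decreases in $r$. So $\Delta/Z^2$ decreases in $Z$ and $u/Z^2$ increases. Evaluating at $Z=1$ gives $\Delta\ge Z^2/6$ and $0\le u\le(\ln6-1)Z^2\le Z^2$.

Next we show $u\le\Delta/\rho$. This is equivalent to $(1-\rho-\rho\ln\rho)/(1+\rho)\le Z$, which is an equality at $0$. The derivative of the left side is $(3+r^2+2\ln r)(1-r+r^2)/(1+r^2)^2$. It is at most $1$, because $\ln r\le2(r-1)/(r+1)$ for $r\le1$, and
\[
(1+r)(1+r^2)^2-(r^3+r^2+7r-1)(1-r+r^2)=(1-r)^3(2-r)\ge0.
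\]

It now suffices to prove $f_g:=\E(g-\Poi(gZ+u))_+\le g\rho$. We have $f_1=\rho$ and
\begin{equation}\label{eq:f2}
2\rho-f_2=\rho e^{-Z}(2e^Z-2-2Z-u)\ge\frac{Z^3}{18e}.
\end{equation}
Let $\Gamma_g$ be a sum of $g$ independent unit exponentials. Then $f_g=\E(\Gamma_g-gZ-u)_+$. Hence $f_{g+1}-f_g=\E\,\psi(\Gamma_g-gZ-u)$, where $\psi(v)=e^{v-Z}-v_+$ for $v\le Z$ and $\psi(v)=1-Z$ otherwise. Moreover,
\[
\int_{\mathbb R}\bigl(\psi-(1-Z)\bigr)_+=Z+(1-Z)\ln(1-Z)-\frac{Z^2}2=\sum_{j\ge3}\frac{Z^j}{j(j-1)}\le\frac{Z^3}2.
\]
For $g\ge3$, the density of $\Gamma_g$ is at most $2/e^2<1/3$. So $f_{g+1}-f_g\le1-Z+Z^3/6\le\rho$. For $g=2$, the density is at most $1/e$. So $f_3-f_2\le\rho+(\frac1{2e}-\frac16)Z^3$. Since $\frac1{2e}-\frac16<\frac1{18e}$, inequality \eqref{eq:f2} gives $f_3\le3\rho$. Induction finishes the proof.
\end{proof}

\subsection{The voter potential}

In this subsection and the next lemma, we view a growth step as a simultaneous motion of duration $\eta$. Each $z_c<1$ grows at rate $x_c=x_c(s)$. Primes denote right derivatives.

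Fix a voter and omit her index. Let $Z$ start at $0$ and grow at rate $y=y(s)$ during growth steps. Put $q_c=1-z_c$ and $E_0=\{c\in A:z_c=1\}$. Call $E$ \emph{admissible} if $E_0\subseteq E\subseteq A$ and $|E|<h$. For admissible $E$, define
\[
X_E=|Q\cap(A\setminus E)|,\qquad\Lambda_E=\frac{\E(h-|E|-X_E)_+}{h-|E|}.
\]
Coordinates outside $E_0$ have received every growth increment. So if $E_0$ is admissible, \eqref{eq:kc} gives
\begin{equation}\label{eq:mean}
\E X_{E_0}\ge(h-|E_0|)Z.
\end{equation}
The voter's \emph{reserve} is $\rho(Z)$ if $Z<1$, and $G/3$ if $Z\ge1$. Her \emph{potential} $\Lambda$ is the maximum of the reserve and all $\Lambda_E$. Put $H=\max\{G,\Lambda\}\le1$.

Initially $\Lambda=1$, and always $\Lambda\ge G/6$. The potential never increases. Indeed, growth does not increase any term. A completion removes admissible sets, leaves the remaining $\Lambda_E$ unchanged, and does not increase $G$. When $Z$ reaches $1$, \eqref{eq:mean} and (F3) give $G/3\le1/6\le\rho(1)$.

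\begin{lemma}\label{lem:max}
Suppose $\Lambda=\Lambda_E$ and $d=|E\setminus E_0|\ge1$. Put $g=h-|E|$, $G_E=\Pr[X_E<g]$ and $\kappa=\sum_{c\in E\setminus E_0}q_c$. Then
\[
\text{\rm(a)}\quad G-G_E\le\frac dg\,G_E,\qquad\qquad\text{\rm(b)}\quad\frac\kappa d\,G\le\Lambda.
\]
\end{lemma}

\begin{proof}
Let $\pi$ and $\nu$ be the mass function and mean of $X_E$, and let $F(j)=\Pr[X_E<j]$. The variable $Y=|E\setminus Q|$ is independent of $X_E$ and has mean $\kappa$. We have $G=\E F(g+Y)$. The inequality $\Lambda_{E_0}\le\Lambda$ says $\E(g+Y-X_E)_+\le(g+d)\Lambda$. Subtracting $\E(g-X_E)_+=g\Lambda$ yields
\begin{equation}\label{eq:full}
\sum_{j\ge1}\Pr[Y\ge j]\,F(g+j)\le d\Lambda.
\end{equation}

(a) By (F1), the ratio $\pi(j-1)/F(j)$ is nonincreasing in $j\ge1$. Let $\chi$ be its value at $j=g$. Then $\chi g\Lambda=\chi\sum_{j=1}^gF(j)\le G_E$. With \eqref{eq:full}, we obtain
\[
G-G_E=\sum_{j\ge1}\Pr[Y\ge j]\,\pi(g+j-1)\le\chi d\Lambda\le\frac dg\,G_E.
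\]

(b) The left side of \eqref{eq:full} is at least $\kappa G_E+(G-G_E)$. If $\kappa\le1$, this is at least $\kappa G$, and we are done. So let $\kappa>1$. By \eqref{eq:mean},
\begin{equation}\label{eq:nu}
\nu\ge gZ+\kappa-d(1-Z).
\end{equation}

Suppose $Z\ge1$, so that $\nu>g+1$. For $c\in E\setminus E_0$, the inequality $\Lambda_{E\setminus\{c\}}\le\Lambda$ says $q_cF(g+1)\le\Lambda$. Lemma~\ref{lem:ber}(b) gives $\Lambda\le F(g+1)/3$, so $q_c\le1/3$. Thus $\kappa G/d\le G/3$. This is the reserve, and hence at most $\Lambda$.

Suppose $Z<1$ and the claim fails. Then $\kappa/d>\Lambda\ge\rho(Z)$. So \eqref{eq:nu} gives
\[
\nu>gZ+\kappa\Bigl(1-\frac{1-Z}\rho\Bigr)\ge gZ+\frac\Delta\rho.
\]
By (F2) and Lemma~\ref{lem:rho}, $g\Lambda\le\E(g-\Poi(\nu))_+<g\rho$. This contradicts $\Lambda\ge\rho$.
\end{proof}

\begin{lemma}[Rate of decrease]\label{lem:drift}
Consider an instant of a growth step at which $\bar\Lambda>0$. Let $\mu\ge1/2$ and $\theta=\mu\bar H/\bar\Lambda$. If $x_c\le\theta q_c$ whenever $z_c<1$, then
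\[
-\bar\Lambda'\ge\bar H-\mu(\bar H-\bar\Lambda)-R(s).
\]
\end{lemma}

\begin{proof}
We first show that each voter with $H>0$ satisfies
\begin{equation}\label{eq:voter}
-\Lambda'\ge H-(1-y)-\max\Bigl\{\theta\Lambda\Bigl(1-\frac\Lambda H\Bigr),\ \sqrt{H\Lambda}-\Lambda\Bigr\}.
\end{equation}
The potential is a maximum of finitely many terms, so it suffices to check each term that attains it.

\emph{The reserve.} Put $M=H+\Lambda-\sqrt{H\Lambda}$. Then $M\le1$, and $M$ increases in $H$ for $H\ge\Lambda$. It is enough to show that the term falls at rate at least $yM$, since $yM\ge M-(1-y)$. For $Z<1$, the rate is $y(1-\sqrt\rho+\rho)\ge yM$. For $Z\ge1$, we have $H=G>0$ and $M=(4-\sqrt3)G/3$. Let $g=h-|E_0|$, and let $\pi$ be the mass function of $X_{E_0}$. Since $\Lambda_{E_0}\le G/3$, we can apply Lemma~\ref{lem:ber}(a,c) with \eqref{eq:kc} and \eqref{eq:mean}:
\[
-G'=\sum_{c\in A\setminus E_0}x_c\pi^{-c}(g-1)\ge yg\pi(g-1)\ge(4-\sqrt3)yG.
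\]

\emph{A term $\Lambda_E$.} Use the notation of Lemma~\ref{lem:max}. Here $\Lambda\le G_E\le G=H$. Each coordinate in $A\setminus E$ has partial derivative at most $-G_E/g$, so
\[
-\Lambda_E'\ge\frac{G_E}g\sum_{c\in A\setminus E}x_c.
\]
If $E=E_0$, this is at least $yG$. Otherwise, let $\hat x$ be the average of $\min\{x_c,y\}$ over $E\setminus E_0$. Then $\hat x\le y$ and $\hat x\le\theta\kappa/d$. Inequality \eqref{eq:kc} for the set $E_0\cup\{c\in E:x_c\ge y\}$ gives $\sum_{A\setminus E}x_c\ge gy+d(y-\hat x)$. By the two parts of Lemma~\ref{lem:max},
\[
-\Lambda_E'\ge yG_E+(y-\hat x)(G-G_E)=yG-\hat x(G-G_E)\ge yG-\theta\frac\Lambda G(G-\Lambda).
\]
Since $yG\ge G-(1-y)$, this proves \eqref{eq:voter}.

Now put $\lambda=\bar\Lambda/\bar H$ and $J=(1-2\lambda)\Lambda+\lambda^2H$. Then $J\ge\Lambda(1-\Lambda/H)\ge0$. As $\theta\ge1/(2\lambda)$, we also have
\[
\theta J\ge\frac\Lambda{2\lambda}+\frac{\lambda H}2-\Lambda\ge\sqrt{H\Lambda}-\Lambda.
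\]
So $-\Lambda'\ge H-(1-y)-\theta J$, and this also holds when $H=0$. Average over the voters and use $\theta\bar J=\mu(\bar H-\bar\Lambda)$.
\end{proof}

\subsection{The approximation threshold}

\begin{lemma}\label{lem:inv}
Algorithm~\ref{alg:round} is well defined, and $\bar\Lambda\le B$ holds before and after every iteration.
\end{lemma}

\begin{proof}
The inequality holds initially, and completions preserve it. Suppose it holds at the start of an iteration, with values $B$, $\bar G$ and $\Theta\le1$. Then $B\ge\bar G/6>\omega/6$. Hence $s$ exists, and $\Theta/B\le(p+5)/(p+1)\le3$.

In a growth step, every $c$ with $z_c<1$ starts with $x_c<q_c\Theta/B\le3q_c$. So $z_c$ stays below $1$. Throughout the step,
\[
x_c\le\theta_0q_c,\qquad\text{where }\theta_0=\frac\Theta{(1-3\eta)B}.
\]

Suppose the step ends with $\bar\Lambda>B-\eta\Theta$. Then throughout the step $\bar\Lambda$ is positive and lies in $[B-\eta,B]$. Each $G_i$ falls at rate at most $m$, so also $\bar H\ge\bar G-m\eta$. It follows that
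\[
\theta_0\bar\Lambda\le\Theta+4\eta\le\frac p{p+1}\bar H+(m+4)\eta.
\]
Apply Lemma~\ref{lem:drift} with $\mu=\max\{p/(p+1),\ \theta_0\bar\Lambda/\bar H\}$. We get
\begin{align*}
-\bar\Lambda'&\ge\frac{\bar H+p\bar\Lambda}{p+1}-(m+4)\eta-R(s)\\
&\ge\frac{\bar G+pB}{p+1}-(2m+4)\eta-\frac B{p+1}+\zeta=\Theta.
\end{align*}
So $\bar\Lambda$ falls by at least $\eta\Theta$, a contradiction.
\end{proof}

Return to the path $z(\tau)$. Let $Q(\tau)=\{c:U_c\le z_c(\tau)\}$, and let $V_i$ be the first time at which $Q(\tau)$ satisfies $i$.

\begin{lemma}\label{lem:cost}
$\E\,\overline{V^p}\le(1+2\varepsilon)\gamma_p^p\,\LP$.
\end{lemma}

\begin{proof}
Let the loop end at time $\tau_1$. For $\tau<\tau_1$, let $B(\tau)$, $\bar G(\tau)$ and $\Theta(\tau)$ be the values at the start of the iteration in progress.

Fix $\tau$. Number this iteration and the later ones by $j=1,2,\dots$, with values $B_j$ and $s_j$, and put $s_0=0$. The $s_j$ are nondecreasing. Weight each increment of $z_c$ by the current $\Theta$. A growth step contributes $x_c(s_j)(B_j-B_{j+1})$. The completion of $c$ contributes at most $x_c(s_j)B_j$, and nothing follows it. By summation by parts, $c$ contributes at most $\sum_j(x_c(s_j)-x_c(s_{j-1}))B_j$. Therefore
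\[
\int_\tau^{\tau_1}\Theta\le\sum_j(s_j-s_{j-1})B_j.
\]
We have $B_j\le B(\tau)$. By the choice of $s_j$, we also have $B_j<(p+1)\hat R(s)$ for all real $s<s_j$, where $\hat R=R+\zeta$ on $[0,m)$ and $\hat R=0$ beyond. Use the first bound for $s<\tau/(p+1)$ and the second for larger $s$:
\begin{equation}\label{eq:tail}
\int_\tau^{\tau_1}\Theta\le\frac{\tau B(\tau)}{p+1}+(p+1)\int_{\tau/(p+1)}^\infty\hat R(s)\,ds.
\end{equation}

Put $I_G=\int_0^{\tau_1}\bar G\,d(\tau^p)$ and $I_B=\int_0^{\tau_1}B\,d(\tau^p)$. For $p>1$, integrate \eqref{eq:tail} against $d(p\tau^{p-1})$. For $p=1$, take $\tau=0$. In both cases,
\[
\frac{I_G+(p-1)I_B}{p+1}\le\frac{(p-1)I_B}{p+1}+(p+1)^p\int_0^\infty\hat R(s)\,d(s^p).
\]
The terms in $I_B$ cancel, so $I_G\le\gamma_p^p(\LP+\zeta m^p)$.

The average of $\Pr[V_i>\tau]$ is at most $\bar G(\tau)$ before $\tau_1$, and at most $\omega$ afterwards. Hence $\E\,\overline{V^p}\le I_G+\omega m^p$. Finally, $\zeta m^p\le\omega m^p\le\varepsilon\le\varepsilon\LP$.
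\end{proof}

\begin{theorem}\label{thm:tight}
For every fixed rational $p\ge1$ and $\varepsilon>0$, there is a deterministic polynomial-time $(\gamma_p+\varepsilon)$-approximation for $\ell_p$ in unit-cost elections with arbitrary targets.
\end{theorem}

\begin{proof}
It suffices to achieve $(1+O(\varepsilon))\gamma_p$. In the random ranking, $t_i=|Q(V_i)|$ almost surely. For each integer $j\le m$, the size $|Q(j)|$ is a sum of independent Bernoulli variables with mean $j$. Its exponential moment gives
\[
\Pr\bigl[|Q(j)|>(1+\varepsilon)j+v\bigr]\le e^{-\varepsilon^2j/4-\varepsilon v}.
\]
Let $D=2+\max_j(|Q(j)|-(1+\varepsilon)j)_+$. By a union bound, $(\E D^p)^{1/p}\le K$ for an integer $K$ that depends only on $p$ and $\varepsilon$. Also $t_i\le(1+\varepsilon)V_i+D$. Minkowski's inequality, Lemma~\ref{lem:cost} and Section~\ref{sec:complexity} now give a deterministic algorithm with
\begin{equation}\label{eq:add}
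\|t\|_p\le(1+O(\varepsilon))\bigl(\gamma_p\|t^*\|_p+Kn^{1/p}\bigr),
\end{equation}
where $t^*$ belongs to an optimal ranking.

It remains to remove the additive term. Let $n_J=|\{i:t_i^*>J\}|$. Consider the values $J=2^jK$ with $0\le j<\lceil2\varepsilon^{-p}\rceil$. A geometric sum for each voter gives $\sum_JJ^pn_J\le2\|t^*\|_p^p$. So one of these values satisfies
\[
Jn_J^{1/p}\le\varepsilon\|t^*\|_p.
\]

For each such $J$, enumerate all sequences of $\min\{J,m\}$ distinct candidates. There are polynomially many. For each sequence, run the algorithm of \eqref{eq:add} on the voters it leaves unsatisfied, and then move the sequence to the front. Return the best ranking found, comparing values within a factor $1+\varepsilon$.

Consider the good value of $J$ and the prefix of the optimal ranking. Voters satisfied by this prefix wait exactly $t_i^*$. The other $n_J$ voters are delayed by at most $J$. Since $K\le J$, the resulting norm is at most
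\[
(1+O(\varepsilon))\bigl(\gamma_p\|t^*\|_p+2Jn_J^{1/p}\bigr)\le(1+O(\varepsilon))\gamma_p\|t^*\|_p.\qedhere
\]
\end{proof}

By \cite[Theorem 4]{BBFT}, no constant below $\gamma_p$ is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$, even with unit costs and all targets equal to one.

\section{Conclusion \& Future Work}

With fixed targets, gap-normalized offers give one ranking that is exactly stable at every size and within a factor $1+1/p$ of the hardness threshold for every $\ell_p$ norm. For unit costs and a given norm, normalizing gaps in expectation comes arbitrarily close to the threshold itself.

Two questions remain. Can a single ranking, ideally a stable one, achieve $\gamma_p$ for all $p$ at once, as the greedy rule does for unit targets? And can growing budgets be combined with descending targets to protect the EJR demands of all levels at every size?

\end{document}
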